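# Near-Optimal Low-Rank Regression and Matrix Completion for Arbitrary Designs on Random Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

In low-rank multi-task regression, $T$ unknown vectors in $\mathbb{R}^d$ span a subspace of dimension $r$, and each is observed through its own design matrix $X_t$ with noise level $\sigma$. Matrix completion is the case in which every row of every design is a coordinate vector. With $N$ labels in total, the benchmark prediction error is $\sigma^2 r(d+T)/N$. Known polynomial-time algorithms approach this rate only under strong assumptions on the designs, such as isotropy or uniform sampling.

For sparse regression, Chandrasekaran, Meka, and Stavropoulos, and then Feng, showed that assumptions on the design can be traded for randomness in the *position* of the signal, at a polynomial loss in the rate. We show that for low-rank regression this trade costs only logarithmic factors. The designs and the rank-$r$ matrix are both arbitrary, and the columns of the matrix are matched to the designs at random. We give a polynomial-time algorithm with prediction error $\widetilde O(\sigma^2 r(d+T)/N)$. It needs no incoherence and no bound on any condition number.

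In the same model, for every sampling distribution, we complete all but an $\widetilde O(r(d+T)/N)$ fraction of the entries to accuracy $\varepsilon$, with polylogarithmic dependence on $1/\varepsilon$. A low-degree lower bound gives evidence that the regression guarantee is computationally out of reach for adversarial matchings, even at rank two.

## 1 Introduction

Low-rank regression is the basic model for learning a representation that many tasks share. There are $T\ge2$ tasks. Task $t$ comes with a design matrix $X_t\in\mathbb{R}^{n_t\times d}$ and labels

$$y_t=X_tw_t^*+\xi_t,$$

where $w_1^*,\dots,w_T^*$ span an unknown subspace of dimension at most $r$. Writing $N=\sum_t n_t$, we want vectors $\widehat w_t$ with small prediction error

$$\frac1N\sum_{t=1}^T\|X_t(\widehat w_t-w_t^*)\|_2^2 .$$

Solving each task by least squares gives no denoising at all when its rows are linearly independent. A rank-$r$ matrix has only about $r(d+T)$ parameters, so one hopes for error $\sigma^2r(d+T)/N$. Rank-constrained least squares has guarantees of this kind [DHK+21], but no efficient implementation is known in general.

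Efficient estimators with error of order $1/N$ restrict the designs. If all designs are equal, a singular value decomposition suffices [BSW11]. Otherwise one assumes restricted isometry [RT11], isotropic random covariates [TJJ21, TJNO21, BKF22], or enough rows in each task to invert its covariance [ZTAM24]. High-accuracy matrix completion uses uniform samples [CR09, KLL+23], expander patterns [BJ14], or patterns that contain a uniform sample [KLL+24], usually together with incoherence.

For arbitrary distributions, norm-based methods apply [SS05, FS11, MP13]. Their error decays like $1/\sqrt N$ in the presence of noise, and their sample size is polynomial in the inverse accuracy even without noise. For general designs they also depend on a norm of the coefficients, which can be arbitrarily large when the designs are ill-conditioned. For adversarial patterns, finding a low-rank completion is hard under standard conjectures [HMRW14].

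Sparse regression faces a similar obstacle, and Chandrasekaran, Meka, and Stavropoulos [CMS26] found a way around it. They let the design and the nonzero values be arbitrary and randomize only the support. Feng [Fen26] then removed all quantitative dependence on the condition number by an exchangeability argument. At sparsity $k$, these algorithms need about $k^4/\varepsilon^2$ samples for error $\varepsilon$, while about $k\log(d)/\varepsilon$ suffice statistically.

We ask whether this principle extends from sparsity to rank, and whether it can reach the statistical rate. We answer both questions positively for measurements that each involve one column.

### 1.1 Our results

Fix arbitrary designs $X_1,\dots,X_T$ and an arbitrary matrix $W=(w_1,\dots,w_T)\in\mathbb{R}^{d\times T}$. In the *random-matching model*, we draw a uniform permutation $\pi$ of $[T]$ and set $w_t^*=w_{\pi(t)}$.

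The model covers vectors $w_t^*$ drawn i.i.d. from any distribution on an $r$-dimensional subspace, as one sees by conditioning on their multiset. Examples are $UV^\top$ with worst-case $U$ and Gaussian $V$, and mixtures of $r$ regression vectors with arbitrary weights and separations. The designs may be chosen with full knowledge of $W$.

We measure the signal by its expected energy,

$$\mathcal E(W):=\frac1T\sum_{t,c\in[T]}\|X_tw_c\|_2^2=\mathbb E\sum_t\|X_tw_t^*\|_2^2 .$$

Throughout, $r\ge1$ and $C$ denotes a universal constant.

**Theorem 1.1.** *There is a randomized algorithm that takes the designs, the labels, $\sigma$, and an integer $L\ge1$, runs in time $\mathrm{poly}(N,d,T,L)$, and has the following guarantee. Let the designs be arbitrary, let $W$ have rank at most $r$ and $\mathcal E(W)\le N$, and let the noise vectors be independent and $\sigma$-sub-gaussian. Then, in the random-matching model,*

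$$\mathbb E\,\frac1N\sum_t\|X_t(\widehat w_t-w_t^*)\|_2^2\le C\left(\frac{\sigma^2\,r\,(dL+T)\,L^2\log^3(dT)}{N}+2^{-L}\right).\tag{1}$$

The condition $\mathcal E(W)\le N$ only fixes the scale. Taking $L=O(\log(1/\varepsilon))$, the expected error is at most $\varepsilon\in(0,1/2)$ once

$$N\ge C\,\frac{\sigma^2r(d+T)}{\varepsilon}\,\log^3(dT)\log^3(1/\varepsilon).\tag{2}$$

This is optimal up to the logarithms. Take $X_t=\mathrm I_d$, Gaussian noise, and $r\le\min(d,T)$. Even if $\pi$ and one singular subspace of $W$ are revealed, a Gaussian mean in dimension $r\max(d,T)$ remains to be estimated.

The algorithm does not need to know $r$. It also tolerates misspecification, at the cost of a constant times the approximation error (theorem 4.2).

Our second theorem predicts labels that were not observed. Let $(t_i,x_i)$, $0\le i\le N$, be an exchangeable sequence in $[T]\times\mathbb{R}^d$, independent of $\pi$. It could be an i.i.d. sample from an unknown distribution, or any fixed list in random order. The learner sees all these points and the labels of points $1,\dots,N$. It must predict $f_0:=\langle x_0,w^*_{t_0}\rangle$.

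**Theorem 1.2.** *Let $W$ have rank at most $r$, let $N\ge2$, and let $\varepsilon\in(0,1/2)$.*

(a) *Suppose the labels are noiseless and $\mathbb Ef_0^2\le1$. In time $\mathrm{poly}(N,d,T,\log(1/\varepsilon))$ one can compute $\widehat f_0$ with*

$$\Pr\big[|\widehat f_0-f_0|>\varepsilon\big]\le C\,\frac{r(d+T)}{N}\log^3(dT)\log^3(N/\varepsilon).$$

(b) *Suppose label $i$ is drawn independently from a law on $[-B,B]$ that depends only on $(t_i,x_i,\pi(t_i))$ and has mean $\langle x_i,w^*_{t_i}\rangle$. In time $\mathrm{poly}(N,d,T)$ one can compute $\widehat f_0$ with*

$$\mathbb E(\widehat f_0-f_0)^2\le CB^2\,\frac{r(d+T)}{N}\log^3(dT)\log^4N.$$

When each $x_i$ is a coordinate vector, this is matrix completion under an arbitrary sampling distribution, with no incoherence on either side. The closest result we know is that of Kelner, Li, Liu, Sidford, and Tian [KLL+23], who complete most rows and columns of an arbitrary low-rank matrix from *uniform* samples. To our knowledge, the guarantees above are new for arbitrary designs even when $W=UV^\top$ has Gaussian factors.

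Both theorems follow from one structural result.

**Theorem 1.3 (Exceptional subspaces, informal).** *From the labels of the other tasks, one can compute for each task $t$ a list of $O(\log T)$ subspaces, one of which nearly contains $X_tw_t^*$. In expectation, these subspaces have total dimension $\widetilde O(r(d+T))$, and the total signal energy outside them is $\widetilde O(\sigma^2r(d+T))$.*

Sections 2 to 5 contain the formal statements and proofs. Section 6 gives evidence that an adversarial matching can require nearly $d^2$ samples in polynomial time.

### 1.2 Intuition behind theorem 1.3

Ignore the noise for now. We maintain an exceptional subspace $E_t\subseteq\mathbb{R}^{n_t}$ for each task and track the residual energy over *all* pairs of a task and a column:

$$\Phi=\frac1T\sum_{t,c}\operatorname{dist}(X_tw_c,E_t)^2 .$$

One round halves $\Phi$ while adding $\widetilde O(r(d+T))$ dimensions in total. It reads the labels of a fresh $1/(2L)$ fraction of the tasks, so we can afford $L$ rounds.

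**Preconditioning the tasks together.** A single design cannot be made well-conditioned, but the stack of all residual designs can be whitened. In the new coordinates, $\Phi$ is the average squared norm of a column. We then make exceptional every direction in which one task has leverage above a threshold $\gamma$. There are at most $d/\gamma$ such directions.

**Learning the shared directions.** We read tasks one at a time and keep a positive semidefinite matrix $Q$ of trace one. It proposes, for every task, the directions in which the design makes $Q$ large. The part of the current label that the proposal misses drives a multiplicative update of $Q$. These updates cannot accumulate in any direction. Because the columns share an $r$-dimensional span, it follows that the energy missed on the observed pairs is small compared with $\Phi$.

**From observed pairs to all pairs.** For an adversarial matching the argument would stop here, because the observed residuals can be far smaller than $\Phi$. Under a random matching, the next observed pair is exchangeable with every pair of an unread task and an unread column. The bound on observed residuals is therefore a bound on the *new* value of $\Phi$, and we can repeat.

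A few columns may point in rare directions. They need a smaller $\gamma$, and hence larger subspaces. We run all dyadic values of $\gamma$ and let each task choose among them. The number of columns that need a given value is inversely proportional to its cost.

**Comparison with earlier work.** The use of a preconditioner together with a small unconstrained part comes from [CMS26]. Our use of exchangeability is motivated by [Fen26], where the true support is compared with sampled supports. Those preconditioners depend on the design alone. Ours must read labels, because the column space of $W$ is worst-case.

Reducing a residual geometrically while setting a few rows and columns aside is central to [KLL+23]. Discarding points of high leverage appears in [DV04]. Matrix multiplicative weights is due to [TRW05, AK07], and [DCSP18, BHKL19] learn a shared feature matrix across tasks by convex methods, with norm-dependent guarantees. The new ingredient is the contraction of the all-pairs energy.

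## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the pseudoinverse, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. A *density matrix* is a positive semidefinite matrix of trace one. For $A\succeq0$ and $\theta>0$, let $\mathrm{High}(A,\theta)$ be the span of the eigenvectors of $A$ with eigenvalue above $\theta$. Its dimension is at most $\operatorname{tr}(A)/\theta$.

A random vector $\xi$ is $\sigma$-sub-gaussian if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. This implies

$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top\preceq\sigma^2\mathrm I.\tag{3}$$

We work in a slightly more general model. For all $t,c\in[T]$, fix a vector $f_{t,c}\in\mathbb{R}^{n_t}$ and a noise vector $\xi_{t,c}$ satisfying (3). The noise vectors are independent of each other and of $\pi$. We observe

$$y_t=f_{t,\pi(t)}+\xi_{t,\pi(t)} .$$

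For a matrix $W$ and a set $A\subseteq[T]$, define the approximation error

$$\Delta(A):=\frac1T\sum_{t\in[T]}\sum_{c\in A}\|f_{t,c}-X_tw_c\|^2,\qquad\Delta:=\Delta([T]).$$

In theorems 1.1 and 1.2 we have $\Delta=0$. Finally, set

$$J:=\lceil\log_2T\rceil,\qquad\Lambda:=\ln d+2,\qquad m:=\lfloor T/(2L)\rfloor .$$

### 2.1 Good exceptional families

**Definition 2.1 (Good family).** A random family of subspaces $E_t^j\subseteq\operatorname{colspan}(X_t)$, for $t\in[T]$ and $0\le j\le J$, is *$(D,\eta)$-good for $W$* if there are random indices $j_1,\dots,j_T$ with the following properties.

(i) The subspaces $E_t^0,\dots,E_t^J$ are computed without reading $y_t$. The indices $j_t$ are determined by $W$, $\pi$, and the internal randomness of the algorithm.

(ii) $\displaystyle\mathbb E\sum_t\sum_{j\le j_t}\dim E_t^j\le D$.

(iii) $\displaystyle\mathbb E\sum_t\operatorname{dist}\big(X_tw_{\pi(t)},E_t^{j_t}\big)^2\le\eta$.

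The algorithm is not required to know the indices $j_t$.

## 3 Constructing a good family

Algorithm 1 makes one pass over the tasks in a given order. In it, $\Pi_t$ always denotes the orthogonal projector onto the complement of the current subspace $E_t$.

---

**Algorithm 1** ExceptionalSubspaces(order of the tasks, $\gamma$)

Set $E_t\leftarrow\{0\}$ for all $t$. For $\ell=1,\dots,L$:

1. Let $\mathcal T$ be the set of unread tasks, and set $G\leftarrow\sum_{t\in\mathcal T}X_t^\top\Pi_tX_t$.
2. For $t\in\mathcal T$, add $\mathrm{High}(\Pi_tX_tG^+X_t^\top\Pi_t,\gamma)$ to $E_t$. With the updated $\Pi_t$, set $Z_t\leftarrow\Pi_tX_t(G^+)^{1/2}$.
3. For a density matrix $Q$, write $E_t(Q):=E_t+\mathrm{High}(Z_tQZ_t^\top,\gamma/m)$. Let $\Pi_t(Q)$ project onto its complement.
4. For $s=1,\dots,m$, read the next task $t$ in the order and set
$$Q_s\leftarrow\frac{\exp(\sum_{i<s}M_i)}{\operatorname{tr}\exp(\sum_{i<s}M_i)},\qquad a_s\leftarrow Z_t^\top\Pi_t(Q_s)y_t,$$
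$$b_s\leftarrow a_s^\top(\mathrm I+mQ_s)a_s,\qquad M_s\leftarrow a_sa_s^\top/b_s,$$
with $M_s=0$ if $a_s=0$.
5. Draw $s^*$ uniformly from $[m]$, and set $E_t\leftarrow E_t(Q_{s^*})$ for $t\in\mathcal T$.

Return the subspaces of the tasks that are still unread.

---

Suppose $T\ge2L$, and draw a uniformly random order of the tasks. The *first pass* runs algorithm 1 on this order with $\gamma=2^{-j}$ for each $j=0,\dots,J-1$. This defines $E_t^j$ for all but the first $mL\le T/2$ tasks. The *second pass* does the same on the reversed order and supplies the subspaces of those first $mL$ tasks. We also set $E_t^J=\operatorname{colspan}(X_t)$.

If $T<2L$, we simply set $E_t^j=\operatorname{colspan}(X_t)$ for all $j$.

**Theorem 3.1.** *For every $r\ge1$ and every $W$ of rank at most $r$, this family is $(D,\eta)$-good for $W$, where*

$$D=128\,J(J+1)\,\Lambda\,L^2\,r\,(dL+T),\qquad\eta=2^{2-L}\mathcal E(W)+32\Delta+\sigma^2D .$$

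*It can be computed in time $\mathrm{poly}(N,d,T,L)$.*

If $T<2L$, take $j_t=0$. The total dimension is then at most $dT\le D$ and every distance is zero. From now on we assume $T\ge2L$, so that

$$T/m\le4L,\qquad L(d+m)\le dL+T.\tag{4}$$

We first record the deterministic properties of a round. We then bound the energy outside the exceptional subspaces.

### 3.1 Structural properties

**Lemma 3.2 (One round).** *In each round the following hold for every density matrix $Q$, with sums taken over $t\in\mathcal T$.*

(i) *$\Pi_t(Q)Z_tG^{1/2}w=\Pi_t(Q)X_tw$ for all $t\in\mathcal T$ and $w\in\mathbb{R}^d$.*

(ii) *The matrices $H_t(Q):=\Pi_t(Q)Z_t(\mathrm I+mQ)Z_t^\top\Pi_t(Q)$ satisfy*
$$H_t(Q)\preceq2\gamma\,\Pi_t(Q),\qquad\sum_t\operatorname{tr}H_t(Q)\le d+m .$$

(iii) *The round increases $\sum_t\dim E_t$ by at most $(d+m)/\gamma$, and it keeps $E_t\subseteq\operatorname{colspan}(X_t)$.*

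*Proof.* At step 1, $\Pi_tX_t$ vanishes on $\ker G$ for each $t\in\mathcal T$. This remains true as $E_t$ grows. Since $(G^+)^{1/2}G^{1/2}$ projects onto $(\ker G)^\perp$, part (i) follows.

Step 2 ensures $Z_tZ_t^\top\preceq\gamma\mathrm I$, and step 3 ensures $m\,\Pi_t(Q)Z_tQZ_t^\top\Pi_t(Q)\preceq\gamma\,\Pi_t(Q)$. Together they give the first bound in (ii). Enlarging $E_t$ decreases $\Pi_t$, so

$$\sum_tZ_t^\top Z_t\preceq(G^+)^{1/2}G(G^+)^{1/2}\preceq\mathrm I .$$

Hence $\sum_t\operatorname{tr}H_t(Q)\le\operatorname{tr}(\mathrm I+mQ)=d+m$.

The matrices in step 2 have total trace $\operatorname{tr}(G^+G)\le d$, so that step adds at most $d/\gamma$ dimensions. The matrices $Z_tQZ_t^\top$ have total trace at most one, so step 5 adds at most $m/\gamma$. Every added vector lies in the range of $\Pi_tX_t$, which is contained in $\operatorname{colspan}(X_t)$ whenever $E_t$ is. This proves (iii). □

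**Lemma 3.3 (The updates stay bounded).** *In each round, $\sum_{s=1}^mM_s\preceq\Lambda\mathrm I$, whatever the labels are.*

*Proof.* By the definition of $b_s$, we have $0\preceq M_s\preceq\mathrm I$ and $\langle Q_s,M_s\rangle\le1/m$. Put $A_s=\sum_{i\le s}M_i$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+M}\le\operatorname{tr}(e^Ae^M)$ for symmetric $A$ and $M$. Combining it with $e^{M_s}\preceq\mathrm I+2M_s$ gives

$$\operatorname{tr}e^{A_s}\le\big(1+2\langle Q_s,M_s\rangle\big)\operatorname{tr}e^{A_{s-1}}\le e^{2/m}\operatorname{tr}e^{A_{s-1}} .$$

Therefore $e^{\|A_m\|}\le\operatorname{tr}e^{A_m}\le e^2d$. □

### 3.2 Bounding the non-exceptional energy

Fix $W$ of rank at most $r$ and consider one pass. We call column $\pi(t)$ *read* once task $t$ has been read. The *history* consists of the tasks, columns, and noise vectors read so far, together with the indices $s^*$ drawn so far for all values of $\gamma$.

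**Claim 3.4.** *Given the history, the matching between unread tasks and unread columns is uniform. The next pair $(t,\pi(t))$ is uniform over all pairs of an unread task and an unread column, and each such pair has probability between $1/T^2$ and $4/T^2$.*

*Proof.* The order of the tasks and the induced order of the columns are independent uniform permutations. The history reveals a prefix of each, of length at most $T/2$. Given these prefixes, the rest of the history is independent of the two suffixes. □

The following trimming of the columns is used only in the analysis. Put

$$\beta:=4J\Lambda LT,\qquad\nu:=32\,J\Lambda L\,\sigma^2r(d+m).$$

Fix $\gamma$ and start with $\mathcal C_0=[T]$. At the beginning of round $\ell$, define

$$S=\sum_{c\in\mathcal C_{\ell-1}}w_cw_c^\top,\qquad h_c=w_c^\top S^+w_c,\qquad\mathcal C'_\ell=\Big\{c\in\mathcal C_{\ell-1}:h_c\le\frac1{4\beta\gamma}\Big\}.$$

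The columns of $\mathcal C_{\ell-1}\setminus\mathcal C'_\ell$ are *discarded*. Let $\mathcal C_\ell$ consist of the columns of $\mathcal C'_\ell$ that are unread after the round. The leverages $h_c$ satisfy

$$w_cw_c^\top\preceq h_cS\quad(c\in\mathcal C_{\ell-1}),\qquad\sum_{c\in\mathcal C_{\ell-1}}h_c=\operatorname{rank}S\le r.\tag{5}$$

In particular, at most $4\beta\gamma r$ columns are discarded in each round.

For a set $A$ of columns, define

$$\Phi_\ell(A):=\frac1T\sum_{t\text{ unread}}\ \sum_{c\in A\text{ unread}}\operatorname{dist}(X_tw_c,E_t)^2,$$

where everything is evaluated at the end of round $\ell$. Write $\Phi_\ell:=\Phi_\ell(\mathcal C_\ell)$. Then $\Phi_0=\mathcal E(W)$, and $\Phi_\ell=\Phi_\ell(\mathcal C'_\ell)$ for $\ell\ge1$.

**Lemma 3.5 (Contraction).** *Let $\mathcal H$ be the history before round $\ell$, and let $A\subseteq\mathcal C'_\ell$ be determined by $\mathcal H$. Then*

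$$\mathbb E[\Phi_\ell(A)\mid\mathcal H]\le\frac{\Phi_{\ell-1}}{2J}+4\Delta(A)+\nu .$$

*Proof.* All expectations are conditional on $\mathcal H$. Put $u_c=G^{1/2}w_c$ and $\widetilde S=G^{1/2}SG^{1/2}$. By the definition of $G$,

$$\operatorname{tr}\widetilde S=\sum_{c\in\mathcal C_{\ell-1}}w_c^\top Gw_c=T\,\Phi_{\ell-1}.$$

Let $(t_s,c_s)$ be the pair read in step $s$ of the round, and define

$$Y_s:=\mathbf 1[c_s\in A]\,\big(\langle u_{c_s},a_s\rangle-\beta h_{c_s}b_s\big).$$

We bound $\sum_sY_s$ from above deterministically, and from below in expectation.

*Upper bound.* For $c\in A$, Equation (5) gives

$$\langle u_c,a_s\rangle^2\le h_c\,a_s^\top\widetilde Sa_s=h_cb_s\langle\widetilde S,M_s\rangle .$$

By the AM–GM inequality, $\langle u_c,a_s\rangle\le\beta h_cb_s+\langle\widetilde S,M_s\rangle/(4\beta)$. Since $\langle\widetilde S,M_s\rangle\ge0$ for every $s$, lemma 3.3 yields

$$\sum_{s=1}^mY_s\le\frac1{4\beta}\Big\langle\widetilde S,\sum_sM_s\Big\rangle\le\frac{\Lambda T\,\Phi_{\ell-1}}{4\beta}.\tag{6}$$

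*Lower bound.* Condition on the history before step $s$, which determines $Q_s$. Condition also on $(t_s,c_s)=(t,c)$ with $c\in A$, and write

$$g=\Pi_t(Q_s)X_tw_c,\qquad p=\Pi_t(Q_s)f_{t,c}.$$

By lemma 3.2(i), $\langle u_c,a_s\rangle=\langle g,y_t\rangle$, which has mean $\langle g,p\rangle$. Also $b_s=y_t^\top H_t(Q_s)y_t$. By (3) and lemma 3.2(ii), its mean is at most $2\gamma\|p\|^2+\sigma^2\operatorname{tr}H_t(Q_s)$.

Since $c\in\mathcal C'_\ell$, we have $2\beta\gamma h_c\le1/2$. The conditional mean of $Y_s$ is therefore at least

$$\langle g,p\rangle-\tfrac12\|p\|^2-\beta\sigma^2h_c\operatorname{tr}H_t(Q_s)=\tfrac12\|g\|^2-\tfrac12\|g-p\|^2-\beta\sigma^2h_c\operatorname{tr}H_t(Q_s).$$

Here $\|g\|=\operatorname{dist}(X_tw_c,E_t(Q_s))$ and $\|g-p\|\le\|X_tw_c-f_{t,c}\|$.

Now average over $(t,c)$ using claim 3.4. We use the lower bound $1/T^2$ for the positive term and the upper bound $4/T^2$ for the two negative terms. Define

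$$R_s:=\frac1T\sum_{t}\sum_{c\in A}\operatorname{dist}(X_tw_c,E_t(Q_s))^2,$$

where the sums run over the tasks and columns that are unread at the *end* of the round. These are also unread before step $s$. Using (5) and lemma 3.2(ii) for the last term, we obtain

$$\mathbb EY_s\ge\frac{\mathbb ER_s}{2T}-\frac{2\Delta(A)}{T}-\frac{4\beta\sigma^2r(d+m)}{T^2}.\tag{7}$$

*Combining the bounds.* The index $s^*$ is uniform and independent of everything else, so $\mathbb E\Phi_\ell(A)=\frac1m\sum_s\mathbb ER_s$. Sum (7) over $s$, apply (6), and multiply by $2T/m$. This gives

$$\mathbb E\Phi_\ell(A)\le\frac{\Lambda T^2}{2\beta m}\Phi_{\ell-1}+4\Delta(A)+\frac{8\beta\sigma^2r(d+m)}{T}.$$

By (4) and the choice of $\beta$, the first coefficient is at most $1/(2J)$. The last term equals $\nu$. □

*Proof of theorem 3.1.* Consider one pass, and use a superscript $j$ for the run with $\gamma=2^{-j}$. For a column $c$ that is unread at the beginning of round $L$, let $j(c)$ be the least $j<J$ with $c\in\mathcal C_L'^{\,j}$. If there is no such $j$, let $j(c)=J$. For each task $t$ that the pass never reads, put $j_t=j(\pi(t))$.

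The trimming depends only on $W$ and on the order of the columns, so condition (i) of definition 2.1 holds. We show that the tasks left unread by one pass contribute at most $D/2$ to (ii) and at most $\eta/2$ to (iii). The reversed order is also uniform, so the same bounds apply to the second pass.

*Condition (ii).* Suppose $j(c)\ge j\ge1$. Then $c$ was discarded in run $j-1$, so there are at most $8\beta rL\,2^{-j}$ such columns. This count is also valid for $j=0$, because $\beta\ge T$.

By lemma 3.2(iii), the unread tasks satisfy $\sum_t\dim E_t^j\le2^jL(d+m)$ for $j<J$. The same bound holds for $j=J$, because $dT\le2^Jd$.

Given the history at the end of the pass, each unread task receives each unread column with probability at most $2/T$. Hence

$$\mathbb E\sum_{t\text{ unread}}\sum_{j\le j_t}\dim E_t^j\le\sum_{j=0}^J\frac2T\cdot8\beta rL\,2^{-j}\cdot2^jL(d+m)=64J(J+1)\Lambda L^3r(d+m).$$

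By (4), this is at most $D/2$.

*Condition (iii).* Fix $j<J$. Apply lemma 3.5 with $A=\mathcal C_\ell'^{\,j}$ for $\ell=1,\dots,L-1$. Since $1/(2J)\le1/2$, we get

$$\mathbb E\Phi^j_{L-1}\le2^{1-L}\mathcal E(W)+8\Delta+2\nu .$$

In round $L$, apply the lemma with $A_j=\{c:j(c)=j\}$. All runs share the same order, so this set is determined before the round. The sets $A_j$ are disjoint, so $\sum_j\Delta(A_j)\le\Delta$. Summing over $j$ gives

$$\sum_{j<J}\mathbb E\Phi_L^j(A_j)\le2^{-L}\mathcal E(W)+8\Delta+(J+1)\nu .$$

A task with $j_t=J$ contributes zero distance. Using the bound $2/T$ again,

$$\mathbb E\sum_{t\text{ unread}}\operatorname{dist}(X_tw_{\pi(t)},E_t^{j_t})^2\le2\sum_{j<J}\mathbb E\Phi_L^j(A_j).$$

By (4), $(J+1)\nu\le\sigma^2D/4$. The right-hand side is therefore at most $\eta/2$. □

### 3.3 Implementation and arithmetic complexity

We work in the real-arithmetic model, treating symmetric eigendecomposition and the scalar exponential as polynomial-time primitives. In step 4, the projector $\Pi_t(Q_s)$ is needed only for the task being read. A round thus uses $O(T)$ eigendecompositions and products of matrices of size at most $\max(N,d)$. There are $2JL$ rounds in all. The construction uses none of $r$, $\sigma$, and $\mathcal E(W)$.

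## 4 Regression from a good family

Each task now chooses among its $J+1$ subspaces by penalized least squares. The next lemma is a standard model-selection bound in the style of [BM01]. We include its proof for sub-gaussian noise.

**Lemma 4.1.** *Let $y=f+\xi$ with $\xi$ $\sigma$-sub-gaussian, and fix subspaces $E^0,\dots,E^J$ of dimensions $d_0,\dots,d_J$. Let $\hat\jmath$ minimize $\operatorname{dist}(y,E^j)^2+6\sigma^2d_j$, and let $\widehat f$ be the projection of $y$ onto $E^{\hat\jmath}$. Then, for every $j$,*

$$\mathbb E\|\widehat f-f\|^2\le3\operatorname{dist}(f,E^j)^2+24\sigma^2d_j+32\sigma^2\ln(J+1).$$

*Proof.* The case $\sigma=0$ is immediate, so assume $\sigma>0$. Let $g$ be the projection of $f$ onto $E^j$, and let $P_i$ project onto $E^i+E^j$. The choice of $\hat\jmath$ gives

$$\|\widehat f-f\|^2\le\|g-f\|^2+2\langle\xi,\widehat f-g\rangle+6\sigma^2(d_j-d_{\hat\jmath}).$$

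Moreover,

$$2\langle\xi,\widehat f-g\rangle\le4\|P_{\hat\jmath}\xi\|^2+\tfrac14\|\widehat f-g\|^2\le4\|P_{\hat\jmath}\xi\|^2+\tfrac12\|\widehat f-f\|^2+\tfrac12\|g-f\|^2 .$$

With $V_i=4\|P_i\xi\|^2-6\sigma^2(d_i+d_j)$, we conclude that

$$\|\widehat f-f\|^2\le3\|g-f\|^2+24\sigma^2d_j+2\max_iV_i .$$

For an independent standard Gaussian vector $z$,

$$\mathbb Ee^{\|P_i\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\langle P_iz,\xi\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|P_iz\|^2/4}\le2^{(d_i+d_j)/2}.$$

Since $(\ln2)/2\le3/8$, this shows $\mathbb Ee^{V_i/(16\sigma^2)}\le1$. By Jensen's inequality, $\mathbb E\max_iV_i\le16\sigma^2\ln(J+1)$. □

Our estimator applies this rule to $y_t$ and $E_t^0,\dots,E_t^J$. The resulting vector $\widehat f_t$ lies in $\operatorname{colspan}(X_t)$, and we output any $\widehat w_t$ with $X_t\widehat w_t=\widehat f_t$.

**Theorem 4.2 (Oracle inequality).** *In the model of Section 2 with $\sigma$-sub-gaussian noise, for every $r\ge1$ and every $W$ of rank at most $r$,*

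$$\mathbb E\sum_t\|X_t\widehat w_t-f_{t,\pi(t)}\|^2\le C\Big(\Delta+\sigma^2r(dL+T)L^2\log^3(dT)+2^{-L}\mathcal E(W)\Big).$$

*Proof.* Fix $t$. Condition on $\pi$, on the randomness of the algorithm, and on the noise of all other tasks. By definition 2.1(i), this fixes $j_t$ and the subspaces of task $t$, and it does not affect the noise of task $t$. We may therefore apply lemma 4.1 with $j=j_t$. We also have

$$\operatorname{dist}(f_{t,\pi(t)},E_t^{j_t})^2\le2\|f_{t,\pi(t)}-X_tw_{\pi(t)}\|^2+2\operatorname{dist}(X_tw_{\pi(t)},E_t^{j_t})^2 .$$

Summing over $t$ bounds the expected error by $6\Delta+6\eta+24\sigma^2D+32\sigma^2T\ln(J+1)$. Substituting the values in theorem 3.1 completes the proof. □

*Proof of theorem 1.1.* Apply theorem 4.2 with $f_{t,c}=X_tw_c$, so that $\Delta=0$, and divide by $N$. □

## 5 Matrix completion from a good family

The subspaces of a task are computed without its labels. They can therefore be computed when one of those labels is missing.

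*Proof of theorem 1.2.* Form $X_t$ from all the points $x_i$ with $t_i=t$, including the query, and put its rows in uniformly random order. Tasks with no rows are allowed. Write $f_t=X_tw_t^*$. Compute $E_{t_0}^0,\dots,E_{t_0}^J$ using the pass that supplies the subspaces of task $t_0$. That pass does not read the missing label.

For the analysis, imagine that every row has a label and that the whole family has been computed. By exchangeability, given the designs, the query is a uniformly random one of the $N+1$ rows. It is independent of $\pi$, of the labels of the rows, and of the family. It therefore suffices to sum the loss over all possible positions of the query and divide by $N+1$. We apply theorem 3.1 conditionally on the designs.

*Part (a).* Put $\alpha=\varepsilon/(2\sqrt{N+1})$ and $L=\lceil\log_2(16(N+1)^3/\varepsilon^2)\rceil$. Using least squares, find the least $j$ for which some $g\in E_{t_0}^j$ is within Euclidean distance $\alpha$ of the labels on the labeled rows of task $t_0$. The value $j=J$ always qualifies. Output the query coordinate of $g$.

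Here $\sigma=0$, $\Delta=0$, and $\mathbb E\,\mathcal E(W)\le N+1$, so $\mathbb E\eta\le\alpha^2/(N+1)$. By Markov's inequality, except with probability $1/(N+1)$, every task has $\operatorname{dist}(f_t,E_t^{j_t})\le\alpha$. On this event the selected index is at most $j_t$, whichever row of task $t$ is the query.

Call row $i$ of task $t$ *bad for $j$* if some $g\in E_t^j$ is within distance $\alpha$ of $f_t$ on the other rows but has $|g_i-f_{t,i}|>\varepsilon$. For such a row, the vector

$$\frac{g-f_t}{g_i-f_{t,i}}\in E_t^j+\operatorname{span}(f_t)$$

is within distance $1/(2\sqrt{N+1})$ of the coordinate vector $e_i$. Choose one such vector for each bad row. The matrix they form differs from one with orthonormal columns by at most $1/2$ in Frobenius norm, so they are linearly independent. Hence at most $\dim E_t^j+1$ rows are bad for $j$.

On the event above, an error larger than $\varepsilon$ requires the query to be bad for some $j\le j_{t_0}$. By definition 2.1(ii), the total failure probability is at most

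$$\frac{1+D+T(J+1)}{N+1},$$

which proves (a).

*Part (b).* Take $L=\lceil\log_2(N+1)\rceil$. Equation (3) holds with $\sigma=B$, and $\mathcal E(W)\le B^2(N+1)$. Thus $\eta\le B^2(4+D)$. We use two standard facts about sequential prediction of labels $y_i\in[-B,B]$.

- Given features $\phi_i$, the Vovk–Azoury–Warmuth forecaster [Vov01, AW01] runs in polynomial time and satisfies, for every $\theta$,
$$\sum_i(\widehat y_i-y_i)^2\le\sum_i(\langle\theta,\phi_i\rangle-y_i)^2+\|\theta\|^2+B^2\ln\det\Big(\mathrm I+\sum_i\phi_i\phi_i^\top\Big).$$
- Exponentially weighted averaging of $J+1$ forecasters with values in $[-B,B]$ has total squared loss at most that of the best one plus $8B^2\ln(J+1)$ [CBL06, Section 3.3].

For task $t$ and index $j$, take a matrix whose columns are an orthonormal basis of $E_t^j$, and let $\phi_i$ be $\sqrt{n_t}$ times its $i$-th row. Then $\sum_i\phi_i\phi_i^\top=n_t\mathrm I$. The projection of $f_t$ onto $E_t^j$ is represented by a vector $\theta$ with $\|\theta\|^2\le\|f_t\|^2/n_t\le B^2$.

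Run the forecaster along the rows for each $j$, clip its predictions to $[-B,B]$, and aggregate over $j$. Clipping does not increase the loss. Output the aggregated prediction at the query row, which uses only earlier labels of that task.

Each label has mean $f_{t,i}$ given $\pi$, the subspaces of its task, and the earlier labels of its task. Subtracting the noise variances from both sides of the regret bounds gives

$$\mathbb E\sum_i(\widehat y_{t,i}-f_{t,i})^2\le\mathbb E\Big[\operatorname{dist}(f_t,E_t^{j_t})^2+B^2\big(1+\dim E_t^{j_t}\ln(N+2)+8\ln(J+1)\big)\Big].$$

Summing over $t$ and dividing by $N+1$ bounds the risk by $CB^2D\ln(N+2)/(N+1)$. This proves (b). □

## 6 Adversarial matchings

We give evidence, in the low-degree framework [KWB19], that the random matching cannot be dropped. The construction adapts the negative-spike idea used for sparse regression in [BDT24, KKMR24].

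Let every task have $n$ rows, so $N=nT$. We define two distributions on the matrices $(f_t\ X_t)\in\mathbb{R}^{n\times(d+1)}$, $t\in[T]$. Under $\mathsf Q$, all entries are independent standard Gaussians.

Under $\mathsf P$, draw a uniform orthonormal pair $u,u'\in\mathbb{R}^{d+1}$ and put $K=uu^\top-u'u'^\top$. For each task, draw a uniform sign $s_t$ and then $n$ independent rows from $\mathcal N(0,\mathrm I+s_tK)$. The rows of a task are all orthogonal to $u$ or all orthogonal to $u'$. Hence, almost surely, $f_t=X_tw_t^*$ where the vectors $w_t^*$ take at most two values. Also $\mathbb E\sum_t\|f_t\|^2=N$.

An accurate estimator for rank two would distinguish $\mathsf P$ from $\mathsf Q$. To see this, add standard Gaussian noise to each $f_t$, run the estimator, and compute its prediction error. If the expected error under $\mathsf P$ is at most $1/30$, then the error is below $1/3$ with probability at least $0.9$. Under $\mathsf Q$, the stacked vector $f$ has conditional law $\mathcal N(y/2,\mathrm I/2)$ given the input. Every estimator then has error at least $1/3$ with probability $1-o(1)$.

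**Proposition 6.1.** *Suppose $q:=16\,Tn^2k^2/d^2\le1/2$. Then every polynomial $p$ of degree at most $k$ in the entries satisfies*

$$|\mathbb E_{\mathsf P}\,p-\mathbb E_{\mathsf Q}\,p|^2\le2q\operatorname{Var}_{\mathsf Q}(p).$$

*Proof.* Let $\psi_\alpha$ denote the orthonormal Hermite polynomials. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{1\le|\alpha|\le k}(\mathbb E_{\mathsf P}\psi_\alpha)^2\le2q$.

First consider one row with covariance $\mathrm I+K$. The mean $\mathbb E_K\psi_\alpha$ vanishes for odd $|\alpha|$, and otherwise it is a homogeneous polynomial in $K$ of degree $|\alpha|/2$. For small $K$ and $\widetilde K$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(\mathrm I-K\widetilde K)^{-1/2}$. Comparing homogeneous parts gives, for all $K,\widetilde K\succeq-\mathrm I$,

$$\sum_{|\alpha|=2i}\mathbb E_K\psi_\alpha\,\mathbb E_{\widetilde K}\psi_\alpha=[z^i]\det(\mathrm I-zK\widetilde K)^{-1/2},$$

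where $[z^i]$ extracts a coefficient of a power series.

Now let $\widetilde K$ be an independent copy of $K$. Multiplying over rows and tasks, and averaging over the signs, we obtain

$$\sum_{|\alpha|=2i}(\mathbb E_{\mathsf P}\psi_\alpha)^2=\mathbb E\,[z^i]\left(\tfrac12\det(\mathrm I-zK\widetilde K)^{-n/2}+\tfrac12\det(\mathrm I+zK\widetilde K)^{-n/2}\right)^T.$$

Let $\rho$ be the sum of the four squared inner products between $\{u,u'\}$ and $\{\tilde u,\tilde u'\}$. The matrix $K\widetilde K$ has at most two nonzero eigenvalues, each of modulus at most $\rho$. The series in parentheses is even, and its coefficient of $z^{2i}$ has modulus at most $(n\rho)^{2i}$. In its $T$-th power, that coefficient therefore has modulus at most $(Tn^2\rho^2)^i$.

Each squared inner product has $L^{2i}$-norm at most $4i/d$, so $\mathbb E\rho^{2i}\le(16i/d)^{2i}$. The power $z^{2i}$ corresponds to Hermite degree $4i\le k$. The required sum is thus at most $\sum_{i\ge1}q^i\le2q$. □

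For example, take $n=d^{0.01}$ and $T=d^{1.9}$. Polynomials of degree $d^{0.03}$ then have vanishing advantage. With the same sizes and a random matching, theorem 1.1 gives prediction error $\widetilde O(d^{-0.01})$. Proposition 6.1 concerns low-degree tests and is not an unconditional lower bound on running time.

## 7 Conclusions

When the columns of a low-rank matrix are matched to tasks at random, the minimax prediction rate is attainable in polynomial time, up to logarithmic factors, for every collection of designs. The same construction gives high-accuracy matrix completion for every sampling distribution, without incoherence.

Our estimator is improper: its output need not have rank $r$. We leave open whether the logarithmic dependence on the accuracy can be removed. We also leave open whether a similar theorem holds when one measurement may involve many columns.
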